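\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LMO}{\mathrm{LMO}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}

\title{Frank--Wolfe Algorithms for Convex Functions with Arbitrary Curvature Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Frank--Wolfe Algorithms under Arbitrary Curvature Growth}
\institute{}
\maketitle

\begin{abstract}
We show that, with a new step size, the Frank--Wolfe method keeps its $O(1/k)$ rate however fast the curvature of a convex objective grows with its gradient. The step is proportional to the distance from the Frank--Wolfe gap to a ceiling that the gap may not cross. For every essentially smooth convex $C^2$ function, we obtain an explicit, dimension-free and affine-invariant bound for the last iterate. If $\|\nabla^2 f\|\le \ell(\|\nabla f\|)$, with no restriction on the growth of $\ell$, the leading term of the complexity is $O(\ell(\|\nabla f(x^*)\|)D^2/\eps)$, which is optimal. An adaptive version achieves the same without any parameters. The usual adaptive rules do not. For $\ell(s)=L_0+L_1s^p$, exact line search and Armijo backtracking admit a uniform complexity bound if and only if $p\le2$. For every $p>2$, exact line search can fail to approach the optimal value on a three-dimensional cube.
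\end{abstract}

\section{Introduction}

Among methods for constrained convex optimization, the Frank--Wolfe (FW) method~\cite{fw,lp} asks particularly little of the feasible set. Each iteration minimizes one linear function over it and moves toward the answer. For objectives with a Lipschitz gradient the error is $O(1/k)$, and this order cannot be improved~\cite{jaggi,lan}. See~\cite{braun} for a survey.

Many objectives have no useful Lipschitz constant, and they have been treated one class at a time. There are FW methods for generalized self-concordant functions~\cite{dvur,card}, logarithmically homogeneous barriers~\cite{zf} and relatively smooth functions~\cite{tpt}. For entropic objectives, the method of~\cite{krishnan} shrinks the feasible set to avoid the singularities.

A different relaxation lets the curvature depend on the gradient. The $(L_0,L_1)$-smoothness of Zhang et al.~\cite{zhang} was extended by Li et al.~\cite{li} to the condition $\|\nabla^2f\|\le\ell(\|\nabla f\|)$. On convex problems, gradient descent has complexity guarantees for every $\ell$~\cite{li,tyurin}, because it does not increase the gradient norm. The FW method has no such property. Vyguzov and Stonyakin~\cite{vs}, whose paper is our starting point, designed a short step for $(L_0,L_1)$-smooth functions. They proved two linear rates and, for general convex problems, the bound
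\begin{equation}\label{eq:vs}
f(x_k)-f^*=O\Big(\big(L_0+L_1\max_j\|\nabla f(x_j)\|\big)D^2/k\Big),
\end{equation}
which leaves the gradients along the trajectory uncontrolled. This is also the FW guarantee listed in the later work~\cite{brox}, whose own method uses a stronger oracle. To our knowledge, no FW complexity bound was known for general superquadratic $\ell$.

The short step, exact line search and the backtracking rules of~\cite{pedregosa,aivazian,vs} all aim at decreasing $f$. Recent adaptive methods~\cite{giang,takahashi} estimate local Lipschitz constants, and their rates require these estimates to stay bounded. Beyond quadratic growth, decreasing $f$ does not bound the curvature. For example, $-\sqrt{x}$ and $x\ln x$ stay bounded as $x\downarrow0$ while their derivatives blow up.

Our contributions are the following. We introduce a step size that keeps the iterates in a sublevel set of the \emph{Frank--Wolfe gap}, where the curvature is always bounded. We prove that this restriction costs only a constant factor in the number of iterations. This gives the main result, Theorem~\ref{th:main}: an $O(1/k)$ guarantee for every essentially smooth convex $C^2$ function. For $\ell$-smooth functions its leading constant depends on the gradient at the solution alone and is optimal up to an absolute factor. We also extend both linear rates of~\cite{vs} to arbitrary $\ell$ and give a parameter-free version of the method. Finally, we prove that $p=2$ is the exact limit for line search and Armijo backtracking when $\ell(s)=L_0+L_1s^p$.

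\section{Preliminaries}

We study the problem
\[
f^*=\min_{x\in Q}f(x),
\]
where $Q\subset\R^n$ is compact and convex with Euclidean diameter $D$. The closed ball with center $x$ and radius $r$ is $B(x,r)$. The following is assumed throughout.

\begin{assumption}\label{as}
The function $f:\R^n\to\R\cup\{+\infty\}$ is closed, convex and twice continuously differentiable on $\Omega=\operatorname{int}\operatorname{dom}f$. It is \emph{essentially smooth}: $\|\nabla f(x)\|\to\infty$ whenever $x$ tends to a boundary point of $\Omega$. A point $x_0\in Q\cap\Omega$ is given.
\end{assumption}

The boundary condition is empty when $\Omega=\R^n$, and we do not require $Q\subset\operatorname{dom}f$. By \cite[Lemma~26.2]{rock}, the slope of $f$ along a segment from a point of $\Omega$ to a boundary point tends to $+\infty$. Hence, on a compact convex set that meets $\Omega$, all minimizers of $f$ lie in $\Omega$. We fix a minimizer $x^*$ on $Q$ and write $g^*=\nabla f(x^*)$.

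\begin{definition}[cf.~\cite{li}]
Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. The function $f$ is \emph{$\ell$-smooth} if $\|\nabla^2f(x)\|\le\ell(\|\nabla f(x)\|)$ for all $x\in\Omega$.
\end{definition}

The case $\ell(s)=L_0+L_1s$ is $(L_0,L_1)$-smoothness. Faster growth is common:
\begin{itemize}
\item $-\sum_i\ln x_i$ needs $\ell(s)\asymp s^2$;
\item $-\sum_i x_i^\beta$ with $0<\beta<1$ needs $\ell(s)\asymp s^p$, where $p=\frac{2-\beta}{1-\beta}>2$;
\item $\sum_ix_i\ln x_i$ needs $\ell(s)\asymp e^s$.
\end{itemize}

Let $\LMO(g)=\arg\min_{s\in Q}\langle g,s\rangle$. The FW iteration is
\[
x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=s_k-x_k,\qquad s_k\in\LMO(\nabla f(x_k)),
\]
with $\alpha_k\in[0,1]$. The \emph{gap} at $x\in Q\cap\Omega$ is
\[
G(x)=\max_{s\in Q}\langle\nabla f(x),x-s\rangle\ \ge\ f(x)-f^*,
\]
and we write $G_k=G(x_k)$. The set of FW directions at $x$ is $V(x)=\LMO(\nabla f(x))-x$. We measure curvature only along such directions, and only where the gap is small.

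\begin{definition}
For $t>0$ let $Q_t=\{x\in Q\cap\Omega:G(x)\le t\}$ and $\gamma(t)=\sup_{x\in Q_t}\|\nabla f(x)\|$. The \emph{gap curvature} is
\[
C(t)=t+\sup\big\{\langle\nabla^2f(y)v,v\rangle:\ x,y\in Q_t,\ v\in V(x)\big\}.
\]
\end{definition}

The function $C$ is nondecreasing and invariant under invertible affine changes of variables. The usual short step is proportional to $G_k$. Ours is
\begin{equation}\label{eq:step}
\alpha_k=\frac{\Gamma-G_k}{4\,C(\Gamma)},
\end{equation}
where the \emph{ceiling} $\Gamma$ is twice an earlier value of the gap. A larger gap thus gives a shorter step, much as the affine scaling method~\cite{dikin} slows down near a constraint. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\caption{Iterations needed for accuracy $\eps\le G_0$, up to absolute factors. Here $\ell_*=\ell(\|g^*\|)$, $J=\log_2(4G_0/\eps)$, $t_j=2^{1-j}G_0$, and $\kappa$ is defined in Corollary~\ref{cor:sc}.}
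\label{tab}
\scriptsize
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Step size}&\textbf{Objective}&\textbf{Domain}&\textbf{Iterations}\\\hline
short step~\cite{vs}&$(L_0,L_1)$-smooth&convex&$\ell(\max_k\|\nabla f(x_k)\|)D^2/\eps$\\\hline
Alg.~\ref{alg:1},~\ref{alg:2}&$(L_0,L_1)$-smooth&convex&$\ell_*D^2/\eps+(1+L_1^2D^2)J$\\\hline
Alg.~\ref{alg:1},~\ref{alg:2}&any $\ell$&convex&$\ell_*D^2/\eps$ as $\eps\to0$\\\hline
Alg.~\ref{alg:1},~\ref{alg:2}&Assumption~\ref{as} only&convex&$\sum_{t_j>\eps}C(t_j)/t_j$\\\hline
Alg.~\ref{alg:2}&any $\ell$; $\|\nabla f\|\ge c$&strongly convex&$(1+\kappa)J$\\\hline
Alg.~\ref{alg:1},~\ref{alg:2}&any $\ell$; gradient dominated&$B(x^*,r)\subset Q$&$(1+\ell(2G_0/r)D^2/(\mu r^2))J$\\\hline
line search&$L_0+L_1s^p$, $p>2$&cube in $\R^3$&can be infinite\\\hline
Armijo&$L_0+L_1s^p$, $p>2$&interval&no uniform bound\\\hline
\end{tabular}
\end{table}

The gap, unlike the function value, always controls the gradient.

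\begin{lemma}\label{lem:compact}
For every $t>0$, the set $Q_t$ is a compact subset of $\Omega$. In particular, $\gamma(t)$ and $C(t)$ are finite.
\end{lemma}

\begin{proof}
Choose $r>0$ with $B(x_0,r)\subset\Omega$, and let $x\in Q\cap\Omega$. Maximize the linearization of $f$ at $x$ over this ball and use $f(x)\ge f(x_0)-G_0$. This gives
\begin{equation}\label{eq:gradbound}
r\|\nabla f(x)\|\le G(x)+G_0+\max_{B(x_0,r)}f-f(x_0).
\end{equation}
So the gradient is bounded on $Q_t$, and no limit point of $Q_t$ lies on the boundary of $\Omega$. Since $G$ is continuous on $Q\cap\Omega$, the set $Q_t$ is closed. \qed
\end{proof}

For $\ell$-smooth functions we make this quantitative, using a local estimate due to Li et al.

\begin{lemma}[cf.~\cite{li}]\label{lem:ball}
Let $f$ be $\ell$-smooth, $x\in\Omega$, $a>0$ and $L=\ell(\|\nabla f(x)\|+a)$. Then $B(x,a/L)\subset\Omega$, and $\|\nabla^2f\|\le L$ on this ball.
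\end{lemma}

\begin{proof}
Move along a ray from $x$. While the gradient is within $a$ of $\nabla f(x)$, the Hessian has norm at most $L$, and essential smoothness prevents the ray from leaving $\Omega$. The gradient therefore needs a distance of at least $a/L$ to change by $a$. \qed
\end{proof}

\begin{lemma}\label{lem:profile}
Let $f$ be $\ell$-smooth. Fix $a>0$ and put $\Lambda=\ell(\|g^*\|+a)$ and $\tau=a^2/(2\Lambda)$. Then
\[
\gamma(t)\le\|g^*\|+a\max\{1,t/\tau\},\qquad C(t)\le t+D^2\ell(\gamma(t)).
\]
\end{lemma}

\begin{proof}
Let $x\in Q_t$ and $g=\nabla f(x)\neq g^*$. Let $u$ have length $a/\Lambda=2\tau/a$ and the direction of $g-g^*$. Convexity and Lemma~\ref{lem:ball} give
\[
f^*-t+\langle g,u\rangle\le f(x)+\langle g,x^*+u-x\rangle\le f(x^*+u)\le f^*+\langle g^*,u\rangle+\tau .
\]
Hence $\|g-g^*\|\le a(t+\tau)/(2\tau)$, which implies the first bound. The second follows from the definitions. \qed
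\end{proof}

\section{The Ceiling FW Algorithm}

Algorithm~\ref{alg:1} uses the step~\eqref{eq:step} and lowers the ceiling whenever the gap has been halved. The iterations that share a ceiling form a \emph{phase}. Section~\ref{sec:adapt} removes the need to know $C$.

\begin{algorithm}
\caption{Ceiling Frank--Wolfe Algorithm}
\label{alg:1}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in Q\cap\Omega$ and the function $C$; set $\Gamma\gets+\infty$
\For{$k=0,1,\dots$}
\State take $s_k\in\LMO(\nabla f(x_k))$; $d_k\gets s_k-x_k$; $G_k\gets-\langle\nabla f(x_k),d_k\rangle$
\State \textbf{if} $G_k=0$ \textbf{then} stop
\State \textbf{if} $G_k\le\Gamma/4$ \textbf{then} $\Gamma\gets2G_k$ \Comment{a new phase begins}
\State $\alpha_k\gets(\Gamma-G_k)/(4C(\Gamma))$; $x_{k+1}\gets x_k+\alpha_kd_k$
\EndFor
\end{algorithmic}
\end{algorithm}

If the method stops, it has found a solution, and we regard the sequence as constant from then on. We call $\sigma_k=\Gamma-G_k$ the \emph{slack}. A step $\alpha\in(0,1]$ is \emph{admissible} at iteration $k$ if $y=x_k+\alpha d_k$ lies in $\Omega$ and
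\begin{align}
f(y)&\le f(x_k)-\alpha G_k+\tfrac18\alpha\sigma_k,\label{eq:A}\\
G(y)&\le G_k+\tfrac14\sigma_k.\label{eq:B}
\end{align}
If all earlier steps were admissible, then after the update of the ceiling at iteration $k$ we have
\begin{equation}\label{eq:inv}
\Gamma/4<G_k<\Gamma,\qquad 0<\sigma_k<3\Gamma/4 .
\end{equation}
The first ceiling is $2G_0$, and each later one is at most half of its predecessor.

\begin{lemma}[Descent Lemma]\label{lem:descent}
Assume~\eqref{eq:inv}, and let $M\ge\Gamma$ and $\alpha=\sigma_k/(4M)$. Suppose that every $y\in Q_\Gamma$ on the segment $[x_k,x_k+\alpha d_k]$ satisfies
\[
\langle\nabla^2f(y)v,v\rangle\le M\qquad\text{for all }v\in V(y)\cup\{d_k\}.
\]
Then $\alpha$ is admissible. In particular, it is admissible whenever $M\ge C(\Gamma)$.
\end{lemma}

\begin{proof}
Note that $\alpha<1$, and put $y_t=x_k+td_k$. By Lemma~\ref{lem:compact}, there is a largest $T\in[0,\alpha]$ such that $y_t\in Q_\Gamma$ for all $t\in[0,T]$. For these $t$,
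\begin{equation}\label{eq:slope}
\langle\nabla f(y_t),d_k\rangle\le-G_k+Mt\le-G_k+\sigma_k/4<0 .
\end{equation}
The function $t\mapsto G(y_t)$ is the maximum over $s\in Q$ of the $C^1$ functions $\langle\nabla f(y_t),y_t-s\rangle$, which are uniformly Lipschitz on $[0,T]$. So it is Lipschitz, and wherever it is differentiable its derivative equals that of a maximizing function. Thus for almost every $t$ there is $v\in V(y_t)$ with
\[
\frac{d}{dt}G(y_t)=-\langle\nabla^2f(y_t)d_k,v\rangle+\langle\nabla f(y_t),d_k\rangle\le M .
\]
Here we used~\eqref{eq:slope} and the Cauchy--Schwarz inequality for the positive semidefinite form $\nabla^2f(y_t)$. Therefore $G(y_T)\le G_k+\sigma_k/4<\Gamma$. Since $\Omega$ is open and $G$ is continuous, this forces $T=\alpha$, and~\eqref{eq:B} follows. Integrating the first inequality in~\eqref{eq:slope} gives~\eqref{eq:A}. \qed
\end{proof}

By induction, all steps of Algorithm~\ref{alg:1} are admissible. The difficulty is that the gap could approach the ceiling, which would drive the steps to zero. The next lemma shows that convexity rules this out.

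Its proof combines two known devices. The first is to compare with an earlier iterate in place of the solution. It comes from last-iterate analyses of subgradient methods~\cite{sz}, which are dual to FW~\cite{bach}. The second is the integration over levels used to prove reverse H\"older inequalities~\cite{gehring}.

\begin{lemma}[Length of a phase]\label{lem:phase}
Let a phase with ceiling $\Gamma$ begin at iteration $b$. Suppose that its steps are admissible and satisfy $\alpha_k\ge\sigma_k/(4\bar M)$. Then its number of iterations is at most
\[
208\,\bar M\,\frac{f(x_b)-f^*}{\Gamma^2}\ \le\ 104\,\frac{\bar M}{\Gamma}.
\]
\end{lemma}

\begin{proof}
Let $I=\{b,\dots,b+m-1\}$ be any finite initial part of the phase. Note that $G_b=\sigma_b=\Gamma/2$.

\emph{Step 1: the slack cannot fall much on average.} Let $j\le k$ belong to $I$. We have $x_{k+1}=x_j+\theta(\bar s-x_j)$ for some $\bar s\in Q$, where $\theta=1-\prod_{i=j}^k(1-\alpha_i)\le\sum_{i=j}^k\alpha_i$. Summing~\eqref{eq:A} and then using convexity at $x_j$, we get
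\[
\sum_{i=j}^k\alpha_i\big(\Gamma-\tfrac98\sigma_i\big)\le f(x_j)-f(x_{k+1})\le\theta G_j\le(\Gamma-\sigma_j)\sum_{i=j}^k\alpha_i .
\]
The terms with $\Gamma$ cancel, leaving
\begin{equation}\label{eq:avg}
\sum_{i=j}^k\alpha_i\sigma_i\ \ge\ \frac89\,\sigma_j\sum_{i=j}^k\alpha_i .
\end{equation}

\emph{Step 2: one level.} For $0<t\le\sigma_b$ let $I_t=\{i\in I:\sigma_i<t\}$. This set does not contain $b$. Split it into maximal runs of consecutive indices. If a run starts at $j$, then $\sigma_{j-1}\ge t$, so $\sigma_j\ge3t/4$ by~\eqref{eq:B}. Applying~\eqref{eq:avg} to each run and adding gives
\begin{equation}\label{eq:level}
\sum_{i\in I_t}\alpha_i\sigma_i\ \ge\ \frac23\,t\sum_{i\in I_t}\alpha_i .
\end{equation}

\emph{Step 3: all levels.} Multiply~\eqref{eq:level} by $t^{-3}$ and integrate over $(0,\sigma_b]$. With sums taken over $i\in I_{\sigma_b}$, the result is
\[
\frac12\sum\alpha_i\Big(\frac1{\sigma_i}-\frac{\sigma_i}{\sigma_b^2}\Big)\ \ge\ \frac23\sum\alpha_i\Big(\frac1{\sigma_i}-\frac1{\sigma_b}\Big).
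\]
Hence $\sum\alpha_i/\sigma_i\le(4/\sigma_b)\sum\alpha_i$ over these indices. For the other indices of $I$, this inequality holds term by term. Thus
\begin{equation}\label{eq:rh}
\frac{m}{4\bar M}\le\sum_{i\in I}\frac{\alpha_i}{\sigma_i}\le\frac8\Gamma\sum_{i\in I}\alpha_i .
\end{equation}

\emph{Step 4: descent.} By~\eqref{eq:A} and~\eqref{eq:inv}, step $i$ decreases $f$ by at least $\frac5{32}\Gamma\alpha_i$. So $\sum_{i\in I}\alpha_i\le\frac{32}{5}(f(x_b)-f^*)/\Gamma$. Substituting into~\eqref{eq:rh} gives the first bound, because $1024/5<208$. The second follows from $f(x_b)-f^*\le G_b=\Gamma/2$. \qed
\end{proof}

If every phase has at most $m$ iterations, then more than $k/m-1$ phases are complete before iteration $k$. Hence
\begin{equation}\label{eq:linear}
f(x_k)-f^*\le G_k\le4G_0\,2^{-k/m}\qquad(k\ge0).
\end{equation}
We apply this in the two settings with linear convergence considered in~\cite{vs}.

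\subsection{Linear convergence over strongly convex sets}

\begin{definition}[\cite{lp}]
The set $Q$ is \emph{$\lambda$-strongly convex} if it contains the ball $B(\frac{x+y}2,\lambda\|x-y\|^2)$ for all $x,y\in Q$.
\end{definition}

For $v\in V(x)$, the point $x+v$ minimizes $\langle\nabla f(x),\cdot\rangle$ on $Q$. Comparing it with the points of the ball around $x+v/2$ gives the classical inequality
\begin{equation}\label{eq:scaling}
G(x)\ge2\lambda\|\nabla f(x)\|\,\|v\|^2 .
\end{equation}

\begin{theorem}\label{th:sc}
Let $f$ be $\ell$-smooth, let $Q$ be $\lambda$-strongly convex, and let $\|\nabla f\|\ge c>0$ on $Q\cap\Omega$. Then Algorithm~\ref{alg:1} satisfies~\eqref{eq:linear} with
\[
m=104+\frac{52\,\ell(\gamma(2G_0))}{\lambda c}.
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:scaling}, $C(\Gamma)\le\Gamma+\Gamma\,\ell(\gamma(\Gamma))/(2\lambda c)$. Apply Lemma~\ref{lem:phase} with $\bar M=C(\Gamma)$ and use $\Gamma\le2G_0$. \qed
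\end{proof}

The quantity $\gamma(2G_0)$ is bounded in advance by Lemma~\ref{lem:profile}. Corollary~\ref{cor:sc} gives a rate in terms of the ratio $\ell(2s)/s$.

\subsection{Linear convergence for gradient dominated objectives with an interior solution}

\begin{theorem}\label{th:pl}
Let $f$ be $\ell$-smooth, let $B(x^*,r)\subset Q$, and let $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ on $Q\cap\Omega$, where $r,\mu>0$. Then Algorithm~\ref{alg:1} satisfies~\eqref{eq:linear} with
\[
m=104+\frac{26\,\ell(2G_0/r)\,D^2}{\mu r^2}.
\]
\end{theorem}

\begin{proof}
Since $\langle\nabla f(x),x-x^*\rangle\ge0$ and $B(x^*,r)\subset Q$, we have $G(x)\ge r\|\nabla f(x)\|$. Hence $C(\Gamma)\le\Gamma+D^2\ell(\Gamma/r)$, and at the beginning of a phase
\[
f(x_b)-f^*\le\min\{\Gamma/2,\ \Gamma^2/(8\mu r^2)\}.
\]
Insert these estimates into the first bound of Lemma~\ref{lem:phase}. \qed
\end{proof}

\section{Adaptation Procedure for the Ceiling FW Algorithm}\label{sec:adapt}

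Admissibility can be checked directly, so a suitable curvature estimate can be found by doubling. One \emph{trial} consists of a test of membership in $\Omega$ and at most one function value, one gradient and one LMO call. The results of an accepted trial are reused in the next iteration. Algorithm~\ref{alg:2} needs no input besides $x_0$ and evaluates $f$ only at points of $Q$.

\begin{algorithm}
\caption{Adaptive Ceiling Frank--Wolfe Algorithm}
\label{alg:2}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in Q\cap\Omega$; set $\Gamma\gets+\infty$
\For{$k=0,1,\dots$}
\State take $s_k\in\LMO(\nabla f(x_k))$; $d_k\gets s_k-x_k$; $G_k\gets-\langle\nabla f(x_k),d_k\rangle$
\State \textbf{if} $G_k=0$ \textbf{then} stop
\State \textbf{if} $G_k\le\Gamma/4$ \textbf{then} $\Gamma\gets2G_k$ and $M\gets\Gamma$
\State $M\gets\max\{\Gamma,M/2\}$
\While{the step $(\Gamma-G_k)/(4M)$ is not admissible}
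\State $M\gets2M$
\EndWhile
\State $\alpha_k\gets(\Gamma-G_k)/(4M)$; $x_{k+1}\gets x_k+\alpha_kd_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:adapt}
Consider a phase of Algorithm~\ref{alg:2}. Let $M_*\ge\Gamma$ be such that every trial with $M\ge M_*$ is accepted; $M_*=C(\Gamma)$ always has this property. Then $M\le2M_*$ throughout the phase. The phase has at most $208M_*/\Gamma$ iterations and at most $418M_*/\Gamma$ trials.
\end{lemma}

\begin{proof}
The claim about $C(\Gamma)$ is Lemma~\ref{lem:descent}. The estimate $M$ starts at $\Gamma$ and is doubled only when $M<M_*$, so $M\le2M_*$. Lemma~\ref{lem:phase} with $\bar M=2M_*$ bounds the number $m$ of iterations. Each iteration reduces $M$ by a factor of at most two, so there are at most $m+\log_2(2M_*/\Gamma)$ doublings. The number of trials is therefore at most $2m+2M_*/\Gamma$. \qed
\end{proof}

\begin{corollary}\label{cor:sc}
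Theorems~\ref{th:sc} and~\ref{th:pl} hold for Algorithm~\ref{alg:2} with $m$ doubled. In the setting of Theorem~\ref{th:sc}, Algorithm~\ref{alg:2} also satisfies~\eqref{eq:linear} with
\[
m=208(1+\kappa),\qquad \kappa=\max_{c\le s\le\gamma(2G_0)}\frac{\ell(2s)}{\lambda s}.
\]
\end{corollary}

\begin{proof}
For the first claim, repeat both proofs with $\bar M=2C(\Gamma)$. For the second, we show that $M_*=(1+\kappa)\Gamma$ qualifies in Lemma~\ref{lem:adapt}.

Let $M\ge M_*$ and $s=\|\nabla f(x_k)\|$. From~\eqref{eq:scaling} and $G_k\le s\|d_k\|$ we get $\|d_k\|\le1/(2\lambda)$. The trial step is at most $1/(4\kappa)$, so the trial segment has length at most $s/(8\ell(2s))$. By Lemma~\ref{lem:ball} with $a=s$, we have $\|\nabla^2f\|\le\ell(2s)$ and $\|\nabla f\|\ge s/2$ on this segment. By~\eqref{eq:scaling}, each direction $v$ in Lemma~\ref{lem:descent} satisfies $\|v\|^2\le\Gamma/(\lambda s)$. Thus $\langle\nabla^2f(y)v,v\rangle\le\kappa\Gamma\le M$, and the trial is accepted. \qed
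\end{proof}

For $(L_0,L_1)$-smooth functions, $\kappa\le(L_0/c+2L_1)/\lambda$, which is the order obtained in~\cite{vs}.

\section{Complexity for General Convex Problems}

The main theorem uses nothing beyond Assumption~\ref{as}.

\begin{theorem}\label{th:main}
Let $0<\eps\le G_0$, put $t_j=2^{1-j}G_0$ for $j\ge0$, and define
\[
S(\eps)=\sum_{j:\ t_j>\eps}\frac{C(t_j)}{t_j}.
\]
Then $S(\eps)\le2C(2G_0)/\eps<\infty$, and Algorithm~\ref{alg:1} satisfies
\[
f(x_k)-f^*\le G(x_k)\le\eps\qquad\text{for all }k\ge208\,S(\eps).
\]
Algorithm~\ref{alg:2} satisfies the same for all $k\ge416\,S(\eps)$, and it reaches this accuracy within $836\,S(\eps)$ trials.
\end{theorem}

\begin{proof}
The bound on $S(\eps)$ follows from the monotonicity of $C$, from $\sum_{t_j>\eps}1/t_j\le2/\eps$, and from Lemma~\ref{lem:compact}.

By~\eqref{eq:inv}, it suffices to count the work in the phases with $\Gamma>\eps$. Each such ceiling lies in an interval $(t_j/2,t_j]$ with $t_j>\eps$, and no interval contains two ceilings. For a ceiling in this interval, $C(\Gamma)/\Gamma\le2C(t_j)/t_j$. Now add the bounds of Lemma~\ref{lem:phase} for Algorithm~\ref{alg:1}, and those of Lemma~\ref{lem:adapt} for Algorithm~\ref{alg:2}. \qed
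\end{proof}

The theorem bounds the gap at every sufficiently late iterate. The classical $O(1/k)$ gap estimate~\cite{jaggi} concerns the best iterate, even for Lipschitz gradients.

\begin{corollary}\label{cor:ell}
Let $f$ be $\ell$-smooth, let $a,\Lambda,\tau$ be as in Lemma~\ref{lem:profile}, and put $\ell_*=\ell(\|g^*\|)$. Then
\begin{equation}\label{eq:ell}
S(\eps)\le\frac{2\Lambda D^2}{\eps}+\log_2\frac{4G_0}\eps+\sum_{j:\ t_j>\tau}\frac{D^2\,\ell(\|g^*\|+at_j/\tau)}{t_j},
\end{equation}
where the last sum is finite and does not depend on $\eps$. Both algorithms satisfy
\[
\limsup_{k\to\infty}\,k\,G(x_k)\le832\,\ell_*D^2 .
\]
If $\ell(s)=L_0+L_1s$ with $L_0,L_1>0$, then
\begin{equation}\label{eq:l0l1}
S(\eps)\le\frac{4\,(L_0+L_1\|g^*\|)D^2}{\eps}+(1+4L_1^2D^2)\log_2\frac{4G_0}{\eps}.
\end{equation}
\end{corollary}

\begin{proof}
The sum $S(\eps)$ has at most $\log_2(4G_0/\eps)$ terms. Applying Lemma~\ref{lem:profile} separately to $t_j\le\tau$ and $t_j>\tau$ gives~\eqref{eq:ell}. Theorem~\ref{th:main} then yields $\limsup_k kG_k\le832\Lambda D^2$, and $\Lambda\to\ell_*$ as $a\to0$.

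For~\eqref{eq:l0l1}, take $a=\ell_*/L_1$. Then $\Lambda=2\ell_*$ and $\tau=\ell_*/(4L_1^2)$, so Lemma~\ref{lem:profile} gives $C(t)\le2\ell_*D^2+(1+4L_1^2D^2)t$ for all $t$. \qed
\end{proof}

Compared with~\eqref{eq:vs}, the largest gradient along the trajectory has been replaced by the gradient at the solution.

\begin{remark}[The leading term is optimal]
We adapt the example of~\cite{jaggi,lan}. Fix $\ell$, a number $g\ge0$ and an integer $k\ge0$. Let $P$ be the standard simplex in $\R^{2k+2}$ scaled to diameter $D$, and let $\bar w$ be its barycenter. Put $Q=P\times\{0\}$ and $f(w,z)=\frac12\ell(g)\|w-\bar w\|^2+gz$. This function is $\ell$-smooth and has $\|g^*\|=g$. A convex combination $w$ of $k+1$ vertices has $\|w-\bar w\|^2\ge D^2/(4k+4)$. So any method that starts at a vertex and combines $k$ vertices returned by the LMO has error at least $\ell_*D^2/(8k+8)$.
\end{remark}

\begin{example}
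The gap curvature can often be estimated directly. Let $f(x)=-2\sum_{i=1}^n\sqrt{x_i}$, a utility objective with cubic curvature growth. Let $Q\subset[0,1]^n$ be any compact convex set on which each coordinate attains the value $1$.

For $y\in Q_t$ and $s\in Q$ we have $\sum_is_i/\sqrt{y_i}\le t+n$, and in particular $1/y_i\le(t+n)^2$. Since $(s_i-x_i)^2\le s_i+x_i$ for $x,s\in Q$, it follows that $C(t)\le t+(t+n)^3$. If $x_0$ is the average of maximizers of the $n$ coordinates, then $G_0\le n^{3/2}$. Theorem~\ref{th:main} gives $O(n^3/\eps)$ iterations for $\eps\le1$, whatever the shape of $Q$.
\end{example}

\section{Comparison with Line Search and Backtracking}

\subsection{Compared algorithms}

We consider two standard step sizes for the FW iteration.
\begin{itemize}
\item \textbf{Exact line search:} $\alpha_k$ minimizes $f(x_k+\alpha d_k)$ over $[0,1]$.
\item \textbf{Armijo backtracking:} $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ for which $x_k+\alpha d_k\in\Omega$ and
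\begin{equation}\label{eq:armijo}
f(x_k+\alpha d_k)\le f(x_k)-\tfrac12\alpha G_k .
\end{equation}
\end{itemize}
A rule has a \emph{uniform bound} for $\ell$ if, on $\ell$-smooth problems, the number of iterations needed to reach $f(x_k)-f^*\le\eps$ is bounded in terms of $\eps$ and of upper bounds on $D$, $G_0$ and $\|g^*\|$. By Theorem~\ref{th:main} and Lemma~\ref{lem:profile}, Algorithms~\ref{alg:1} and~\ref{alg:2} have a uniform bound for every $\ell$.

\begin{theorem}\label{th:threshold}
Let $\ell(s)=L_0+L_1s^p$ with $L_0,L_1,p>0$.
\begin{enumerate}
\item[(i)] If $p\le2$, both rules have a uniform bound.
\item[(ii)] If $p>2$, there are a cube $Q\subset\R^3$, an $\ell$-smooth $f\in C^\infty(\Omega)$ satisfying Assumption~\ref{as}, and a nonempty open set of starting points from which exact line search gives $\inf_kf(x_k)>f^*$.
\item[(iii)] If $p>2$, neither rule has a uniform bound, even for functions that are finite everywhere and have at most three variables.
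\end{enumerate}
\end{theorem}

Earlier counterexamples for FW are of a different kind. In~\cite{nesterov} the objective has a kink, and in~\cite{bcp} the iterates fail to converge but their values tend to $f^*$. Part (ii) is closer in spirit to Wolfe's jamming example for a constrained gradient method~\cite{wolfe}.

\begin{proof}[of part (i)]
Let $g=\|\nabla f(x_k)\|$ and $\bar\alpha=\min\{1,G_k/(\ell(2g)D^2)\}$. Since $G_k\le gD$, Lemma~\ref{lem:ball} with $a=g$ shows that every $\alpha\le\bar\alpha$ stays in $\Omega$ and satisfies~\eqref{eq:armijo}. So both rules decrease $f$ by at least $\bar\alpha G_k/4$.

Lemma~\ref{lem:profile} with $a=1$ gives $g=O(1+G_k)$. Hence $\ell(2g)=O((1+G_k)^2)$, with a constant depending only on $\ell$ and the bound on $\|g^*\|$. The decrease is therefore bounded away from zero while $G_k\ge\eps$. The total decrease is at most $G_0$. \qed
\end{proof}

From now on, let $p>2$ and $\beta=(p-2)/(p-1)\in(0,1)$, so that $\beta-2=p(\beta-1)$. Replacing $f$ by $Af(\cdot/B)$ and $Q$ by $BQ$ turns $(L_0,L_1)$ into $(AB^{-2}L_0,A^{1-p}B^{p-2}L_1)$. Every positive pair can be reached in this way, so it suffices to construct each example for some $L_0,L_1$.

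\subsection{Objective function}

Let $e_0=(1,0)$, $e_1=(0,1)$, $e_2=-e_0$ and $e_3=-e_1$, with indices taken modulo $4$. Define $\eta\in(0,1)$ by $(2\eta)^{1-\beta}=1/6$. For $w$ in the square $W=[-1,1]^2$, put
\[
u_i=1-\langle e_i,w\rangle,\qquad v_i=u_{i+1}+\eta,\qquad \phi_i=u_i^\beta v_i^{1-\beta}.
\]
Thus $u_i$ is the distance to side $i$, and each $\phi_i$ is concave. The weight $v_i$ is large at one end of side $i$ and small at the other.

We combine the $\phi_i$ by a smoothed minimum. Let $\xi_0,\dots,\xi_3$ be independent random variables with a common $C^\infty$ density supported in $[1,2]$, and put
\[
\Phi(\phi)=\mathbb E\min_i\xi_i\phi_i\qquad(\phi\in\R^4_+).
\]
This function is continuous, concave, nondecreasing and positively homogeneous. On the open orthant it is $C^\infty$, as the substitution $y_i=\xi_i\phi_i$ in the integral shows. Its partial derivatives $\pi_i=\partial_i\Phi$ are nonnegative, and $1\le\sum_i\pi_i\le2$.

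Call $i$ \emph{active} if $\phi_i\le2\min_j\phi_j$. The function $\Phi$ does not depend on an entry while that entry remains inactive, so $\pi_i=0$ for inactive $i$. For the same reason, entries larger than $3\min_j\phi_j$ can be lowered to this value without changing $\nabla^2\Phi$. Homogeneity and the compactness of $[1,3]^4$ now give $\|\nabla^2\Phi(\phi)\|=O(1/\min_j\phi_j)$.

The example is
\[
f(w,z)=z-\Phi(\phi(w))\quad\text{on }W\times\R,\qquad
Q=\operatorname{conv}\{e_i+2e_{i+1}\}_{i=0}^3\times[0,\sqrt{10}],
\]
with $f=+\infty$ elsewhere. The set $Q$ is a cube whose base contains $W$. The function $f$ is closed and convex, and it is $C^\infty$ on $\Omega=(-1,1)^2\times\R$. Both are invariant under a quarter turn in $w$, and $f^*\le f(0,0)\le-1$. We have $\partial_zf=1$ and
\begin{equation}\label{eq:grad}
\nabla_wf=\sum_i\pi_i(A_ie_i+B_ie_{i+1}),\quad A_i=\beta\Big(\frac{v_i}{u_i}\Big)^{1-\beta},\quad B_i=(1-\beta)\Big(\frac{u_i}{v_i}\Big)^\beta .
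\end{equation}

Let $u=\min_iu_i$. Implied constants below depend only on $p$ and the density. Since $\eta\le v_i\le3$, we have $\phi_i\asymp u_i^\beta$ and $B_i=O(1)$, and active indices satisfy $u_i=O(u)$. Because $u_i+u_{i+2}=2$, the active vectors $e_i$ are orthonormal when $u$ is small. So~\eqref{eq:grad} gives
\begin{equation}\label{eq:size}
\|\nabla_wf\|\asymp u^{\beta-1}\qquad\text{for small }u .
\end{equation}
In particular, $f$ is essentially smooth. Next, $\|\nabla\phi_i\|=O(u^{\beta-1})$ and $\|\nabla^2\phi_i\|=O(u^{\beta-2})$. By the chain rule,
\[
\|\nabla^2f\|=O\big(u^{\beta-2}+u^{-\beta}u^{2\beta-2}\big)=O\big(u^{p(\beta-1)}\big).
\]
Together with~\eqref{eq:size}, this shows that $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|^p$ for some $L_0,L_1>0$.

\subsection{Behavior of the two rules}

\begin{proof}[of part (ii)]
We show that the iterates circle the boundary of $W$ forever. Let $\delta>0$ be a sufficiently small constant. Say that $(w,z)\in\Omega$ has \emph{type $i$} if
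\[
0<z\le1,\quad u_i^\beta\le\delta z,\quad u_{i+1}\ge1,\quad \LMO(\nabla f(w,z))=\{(e_i+2e_{i+1},0)\}.
\]
Such a point lies in $Q$, and $f(w,z)\ge z-2\phi_i\ge(1-6\delta)z>0$. Comparing the four base vertices shows that the LMO condition holds whenever
\begin{equation}\label{eq:cone}
\langle\nabla_wf,e_{i-1}\rangle>3\,|\langle\nabla_wf,e_i\rangle| .
\end{equation}

Points of type $0$ contain a nonempty open set. Indeed, choose $z\in(0,1)$ and $u_0>0$ with $u_0^\beta<\delta z$, and then take $u_3>0$ small. Only the index $3$ is active, and $A_3>3B_3$. So~\eqref{eq:cone} holds with $i=0$, and all conditions persist nearby.

By symmetry, it remains to prove that an exact step from a point of type $0$ leads to a point of type $1$. Let $a$ be the value of $u_0$ at the old point and $z$ its height, so that $a^\beta\le\delta z\le\delta$. The FW vertex is $(1,2,0)$, and the direction is $d=(a,h,-z)$ with $2\le h\le3$.

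The new point lies in $\Omega$, so $\alpha<2/3$. Also $\alpha>0$, because the gap is positive. Hence $\langle\nabla f,d\rangle=0$ at the new point. From here on, $u_i,v_i,\phi_i,\pi_i,A_i,B_i$ refer to the new point, and $z^+$ is its height. We have $a/3\le u_0\le a$, $u_2\ge1$ and $z/3\le z^+\le z$.

First, the index $1$ is active. Otherwise $\pi_1=0$, and~\eqref{eq:grad} gives
\begin{align*}
\langle\nabla f,d\rangle&=\pi_0(A_0a+B_0h)-\pi_2(A_2a+B_2h)+\pi_3(B_3a-A_3h)-z\\
&\le O(a^\beta)-z\le(O(\delta)-1)z<0,
\end{align*}
a contradiction. Thus $u_1=O(a)$, so $u_1\le\eta$ and $v_0\le2\eta$ for small $\delta$. Since $v_1\ge1$,
\[
u_1^\beta\le\phi_1\le2\phi_0\le2a^\beta(2\eta)^{1-\beta}=a^\beta/3\le\delta z^+ .
\]

Finally, write $\nabla_wf=(q_1,q_2)$. Orthogonality reads $q_1a+q_2h=z$, so $|q_2|\le(1+a|q_1|)/2$. By~\eqref{eq:size}, the norm of $(q_1,q_2)$ is at least a constant multiple of $a^{\beta-1}$, which tends to infinity uniformly as $\delta\to0$. The index $2$ is inactive, so $q_1\ge-\pi_1B_1\ge-O(1)$. For small $\delta$ these three facts force $q_1>3|q_2|$. This is~\eqref{eq:cone} with $i=1$, so the new point has type $1$.

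By induction, $f(x_k)>0\ge f^*+1$ for all $k$. \qed
\end{proof}

\begin{proof}[of part (iii)]
\emph{Exact line search.} Keep $Q$ and a starting point $x_0$ of type $0$. Replace $f$ by its Moreau envelope $f_\nu(x)=\min_y\{f(y)+\|y-x\|^2/(2\nu)\}$, which is finite everywhere. The minimizer $y$ lies in $\Omega$ and solves $x=y+\nu\nabla f(y)$. With $H=\nabla^2f(y)$, we get
\[
\nabla f_\nu(x)=\nabla f(y),\qquad \nabla^2f_\nu(x)=H(I+\nu H)^{-1}.
\]
So $f_\nu$ is $\ell$-smooth with the same $\ell$. As $\nu\to0$, $f_\nu$ and $\nabla f_\nu$ converge to $f$ and $\nabla f$ uniformly on compact subsets of $\Omega$. The initial gaps therefore stay bounded, and by~\eqref{eq:gradbound} so do the gradients at the solutions.

Let $x_k^\nu$ be the iterates for $f_\nu$. Suppose that $x_k^\nu$ converges along a subsequence to a point $x_k$ of one of the four types. The FW vertex at $x_k$ is unique, so it is also the vertex at $x_k^\nu$ for small $\nu$. The slope of $f$ along $d_k$ is positive at some point $x_k+\alpha'd_k\in\Omega$. Hence the exact steps for $f_\nu$ are eventually at most $\alpha'$, and each of their limit points is an exact step for $f$. So $x_{k+1}^\nu$ also has a subsequential limit of one of the four types. By induction, for every $N$ there are arbitrarily small $\nu$ with $f_\nu(x_k^\nu)>0$ for all $k\le N$. But $\min_Qf_\nu\le f^*\le-1$.

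\emph{Armijo backtracking.} Let $f(x)=x-\frac14x^\beta$ for $x>0$. This function is $\ell$-smooth for some $L_0,L_1$, and its minimizer is $x^*=(\beta/4)^{1/(1-\beta)}$. For $0<u<x^*/2$, take $Q=[u,1]$ and $x_0=1$. To the left of $u$, replace $f$ by its second-order Taylor polynomial at $u$. The result is finite on $\R$ and $\ell$-smooth with the same $\ell$. It has $D\le1$, $G_0\le1-u$ and $g^*=0$.

Since $f(1)-f(u)\ge\frac34(1-u)$, the full step is accepted and $x_1=u$. For $u\le x\le x^*/2$ we have $-f'(x)\ge\frac14c_\beta x^{\beta-1}$, where $c_\beta=\beta(1-2^{\beta-1})$. If a step from $x$ to $\rho x$, with $\rho>1$, satisfies~\eqref{eq:armijo}, then
\[
\tfrac14x^\beta(\rho^\beta-1)\ge f(x)-f(\rho x)\ge\tfrac18c_\beta x^\beta(\rho-1).
\]
This bounds $\rho$ in terms of $\beta$ alone. So the number of iterations needed to pass $x^*/2$ is at least a constant multiple of $\log(x^*/(2u))$. Until then the error at $x_1,x_2,\dots$ is at least $f(x^*/2)-f^*>0$. Now let $u\to0$. \qed
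\end{proof}

The last example also applies to backtracking on a quadratic upper model, including the two-parameter scheme of~\cite{vs}. Every step accepted by that scheme satisfies~\eqref{eq:armijo}, and the full first step is accepted if, for instance, the first model has curvature $3/4$.

\section{Conclusion}

We have shown that the Frank--Wolfe method needs no restriction on curvature growth. With a step size that keeps the gap below a ceiling, it converges at the rate $O(1/k)$ for every essentially smooth convex $C^2$ function, and the adaptive version needs no parameters. For $\ell$-smooth functions, the leading constant is $\ell(\|\nabla f(x^*)\|)D^2$ up to an absolute factor, and the two linear rates persist. Exact line search and Armijo backtracking lose their guarantees as soon as the growth exponent exceeds two.

Several questions remain. We have not shown that the $\eps$-independent term in~\eqref{eq:ell} is optimal. We do not know whether the ordinary short step with curvature $\ell(2\|\nabla f(x_k)\|)$ has a uniform bound when $p>2$. Our absolute constants are not optimized, and the practical behavior of the new step has yet to be tested.

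\end{document}
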